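\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A spectral Leighton theorem: optimally expanding common covers\\
of Weisfeiler-Leman equivalent graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
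Two finite connected graphs of the same order are Weisfeiler-Leman equivalent exactly when they have a common finite cover. This cover may have bottlenecks that neither graph has. In this article, we determine how well a common finite cover can expand. We show that every common cover carrying an invariant probability measure can be replaced by a finite one, without raising any adjacency eigenvalue by more than a prescribed $\varepsilon$. As a consequence, the best spectral gap of a common cover is computable. We then obtain an exact result for regular graphs: in particular, any finitely many Ramanujan graphs of the same degree have a common finite cover which is Ramanujan. Finally, we exhibit equivalent irregular expanders all of whose common finite covers have a bottleneck.
\end{abstract}

\section{Introduction}

The Weisfeiler-Leman (WL) test, or color refinement, bounds the power of message passing Graph Neural Networks (GNNs) to tell graphs apart \cite{Morris,Xu}. The main theorem of \cite{Bamberger}, a form of Leighton's Theorem \cite{Leighton}, describes when it fails to do so: finite connected graphs are WL equivalent if and only if they have the same order and a common finite cover. That theorem gives no control on how well connected the cover is.

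In this paper, we strengthen it by controlling the spectrum of the cover. Write $\lambda_1\ge\lambda_2\ge\dots$ for the adjacency eigenvalues of a graph. All finite covers of a connected graph share $\lambda_1$, and a small gap $\lambda_1-\lambda_2$ signals a bottleneck. Leighton's Theorem turns an infinite common cover into a finite one. We show that this can be done at no spectral cost for every \emph{measured} common cover, meaning one whose nodes carry an invariant probability measure (Definition~\ref{def:measured}). Finite common covers are examples, and so are all invariant random identifications of the universal covers.

\begin{theorem}\label{thm:main}
Let $G_1,\dots,G_t$ be finite connected graphs. They are pairwise WL equivalent if and only if they have the same order and a common measured cover. Moreover, whatever their orders, for every common measured cover $\HH$ and every $\varepsilon>0$ there is a finite connected common cover $H$ such that
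\[
\lambda_k(H)\le\lambda_k(\HH)+\varepsilon\qquad\text{for all }1\le k\le|\V(H)|.
\]
\end{theorem}

The equivalence follows at once from \cite{Bamberger,Leighton}; the inequality is new. It is optimal for every family of graphs, in the following sense. The proof is in Appendix~\ref{app:compute}.

\begin{corollary}\label{cor:compute}
Let $G_1,\dots,G_t$ be finite connected graphs with at least one edge and isomorphic universal covers. Then
\[
\inf_{H\text{ finite}}\lambda_2(H)=\min_{\HH\text{ measured}}\lambda_2(\HH),
\]
both sides ranging over common covers. An algorithm computes this number to any given precision.
\end{corollary}

For regular graphs we obtain a closed formula with no $\varepsilon$. If $G$ is connected and $d$-regular, let $\lambda(G)$ be the largest modulus of an eigenvalue other than $\pm d$. The graph is \emph{Ramanujan} if $\lambda(G)\le2\sqrt{d-1}$.

\begin{theorem}\label{thm:ram}
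Let $d\ge3$. Any finite connected $d$-regular graphs $G_1,\dots,G_t$ have arbitrarily large finite connected bipartite common covers $H$ with
\[
\lambda(H)\le\max\{2\sqrt{d-1},\,\lambda(G_1),\dots,\lambda(G_t)\}.
\]
In particular, finitely many $d$-regular Ramanujan graphs have a common Ramanujan cover.
\end{theorem}

No term of the maximum can be lowered. A cover inherits the eigenvalues of its base, and $2\sqrt{d-1}$ is the Alon-Boppana limit for large graphs \cite{Nilli}. Section~\ref{sec:bottleneck} shows that for irregular graphs the gaps of the $G_a$ do not control the gap of their common covers.

\subsection{Related work}

\noindent\textbf{Common covers:} The regular case of Leighton's Theorem is due to Angluin and Gardiner \cite{AG}. Later proofs use tree lattices \cite{BK}, Haar measure \cite{Woodhouse} and groupoids \cite{Shepherd}, and the last of these papers also restricts the local symmetries and bounds the order of the cover. We assemble covers from stars subject to gluing equations, as in \cite{Woodhouse,Shepherd}. Friedman \cite{Friedman} studied eigenvalues of fiber products, and Ab\'ert and Elek \cite{AE} showed that expansion can be lost when subgroups of finite index are intersected. We know of no earlier version of Leighton's Theorem that preserves a spectral gap.

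\smallskip\noindent\textbf{Spectra of covers:} The closest result is that of Hall, Puder and Sawin \cite{HPS}, which extends work of Marcus, Spielman and Srivastava \cite{MSS1,MSS4}: a single graph has covers of every degree whose new eigenvalues are at most the spectral radius of its universal cover. Random covers nearly achieve this \cite{BC}. These results cannot repair a bad common cover, since covering it again keeps all its eigenvalues. We use the interlacing theorem of \cite{MSS4} and the exterior power argument of \cite{HPS}. With several base graphs, the expected characteristic polynomial no longer factors through an average matching polynomial. Lemma~\ref{lem:limit} replaces that factorization.

\smallskip\noindent\textbf{Measured graphs:} Invariant processes on trees have finite models with nearly the same local statistics, obtained from rational solutions of gluing equations \cite{Bowen,EL}. Local statistics do not determine the spectral gap \cite{HLS}. Actions with a spectral gap do give rise to expanders \cite{Vigolo}, but not to covers of prescribed graphs. Our way of preserving the gap, Lemma~\ref{lem:discretize}, is inspired by quasicentral approximate units \cite{Arveson} and by IMS localization \cite{CFKS}.

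\section{Proof of the main Theorem}

\subsection{Definitions}

Graphs are simple. A \emph{dart} is an ordered pair $e=(u,v)$ of adjacent nodes, and $\bar e=(v,u)$. A covering is a surjective morphism that is bijective on the darts leaving each node. For self-adjoint operators, $\succeq$ and $\succ$ are the semidefinite and definite orders, and $\lambda_k(X)$ is the supremum, over $k$-dimensional subspaces, of the least Rayleigh quotient of $X$. If $X\succeq0$ and $k$ exceeds the dimension, we put $\lambda_k(X)=0$.

Throughout, $G=G_1$ has maximum degree $\Delta$ and universal cover $T$, and $\rho=\|A_T\|$ is the norm of the adjacency operator of $T$. Functions on the nodes or darts of $G$ are pulled back to everything that maps to $G$, and act there by multiplication.

\begin{definition}\label{def:measured}
A \emph{common measured cover} $\HH$ is a Borel graph on a standard probability space $(\Omega,\nu)$, with Borel coverings $\pi_a:\HH\to G_a$, such that the measure on darts
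\[
\vec\nu(Z)=\int\#\{\omega':(\omega,\omega')\in Z\}\,d\nu(\omega)
\]
is invariant under reversal. Its adjacency operator $A$ is bounded and self-adjoint on $L^2(\nu)$, and $\lambda_k(\HH):=\lambda_k(A)$.
\end{definition}

We next define the pieces from which finite covers are assembled.

\begin{definition}
A \emph{star system} consists of the following data.
\begin{itemize}
\item A finite set $\Theta$ of \emph{types} with an involution $\tau\mapsto\bar\tau$, and maps $\pi_a$ from $\Theta$ to the darts of $G_a$ that commute with reversal.
\item A finite nonempty set $\Sigma$ of \emph{stars}. Each star $\sigma$ carries a set of types, written $\tau\in\sigma$, which every $\pi_a$ maps bijectively onto the darts leaving a node $\pi_a(\sigma)$.
\item Weights $w(\sigma)>0$ such that $w(\tau):=\sum_{\sigma\ni\tau}w(\sigma)$ satisfies $w(\tau)=w(\bar\tau)>0$.
\end{itemize}
We give $\R^\Sigma$ and $\R^\Theta$ the inner products weighted by $w$, and set
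\[
Mf(\tau)=\frac1{w(\tau)}\sum_{\sigma\ni\tau}w(\sigma)f(\sigma),\qquad Jb(\tau)=b(\bar\tau).
\]
Thus $M^*b(\sigma)=\sum_{\tau\in\sigma}b(\tau)$, and $J$ is a self-adjoint involution.
\end{definition}

\begin{definition}
Suppose the weights are integers. Take $Nw(\sigma)$ copies of each star $\sigma$ as nodes, and let $V_\tau$ be the set of copies of stars containing $\tau$. An \emph{$N$-gluing} is a graph obtained by choosing, for each pair $\{\tau,\bar\tau\}$, a perfect matching between $V_\tau$ and $V_{\bar\tau}$. In a \emph{random} $N$-gluing these matchings are uniform and independent.
\end{definition}

The edges at a copy of $\sigma$ correspond to the types of $\sigma$. Hence every gluing is a simple graph covering all the $G_a$.

\subsection{Lemmas and Proofs}

We attach to each star system a matrix $L_x$, and show that its positivity yields a gluing with small eigenvalues. We then extract a suitable star system from a measured cover. Up to and including Lemma~\ref{lem:discretize}, we assume that $\rho<\lambda_1(G)$, so that $T$ is infinite, and we take $x\ge\rho$.

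We begin with standard facts on Green functions. A finite subtree $U$ of $T$ lies in a strictly larger one, so $\lambda_1(U)<\rho$. If $U$ has root $o$, put
\[
g_U(x)=\big((x-A_U)^{-1}\big)_{oo}=\sum_{k\ge0}(A_U^k)_{oo}\,x^{-k-1}>0 .
\]
This increases with $U$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
1/g_U=x-\sum_{U'}g_{U'},
\end{equation}
where $U'$ runs over the components of $U-o$, rooted at the neighbors of $o$. For a dart $e$ of $G$ with lift $(\tilde u,\tilde v)$, let $T_e$ be the component of $T-\tilde u$ rooted at $\tilde v$. Let $T_e^n$ be its ball of radius $n$, and $\zeta_e^{(n)}=g_{T_e^n}$.

\begin{lemma}\label{lem:green}
The functions $\zeta_e^{(n)}$ increase uniformly on $[\rho,\infty)$ to a continuous, strictly decreasing function $\zeta_e\le\rho$ that tends to $0$ at infinity. Put
\[
\beta_e=\sqrt{\zeta_e\zeta_{\bar e}},\qquad\gamma_u=x-\sum_{e\text{ leaving }u}\zeta_e .
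\]
Then $\beta_e<1$, and $\gamma_u=(1-\beta_e^2)/\zeta_{\bar e}>0$ for every dart $e$ leaving $u$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:schur} to balls of $T$ gives $\sum_{e\text{ leaving }u}\zeta_e^{(n)}<x$. The $\zeta_e^{(n)}$ are power series in $1/x$ whose coefficients are nonnegative and increase with $n$. The first claim follows by monotone convergence at $x=\rho$, and we also get $\gamma_u\ge0$. Applying \eqref{eq:schur} to $T_{\bar e}^n$ gives $1/\zeta_{\bar e}=\gamma_u+\zeta_e$ in the limit, which is the stated identity.

Suppose $\gamma_u(\rho)=0$ for some $u$. By the identity and connectedness, $\gamma\equiv0$ and $\beta\equiv1$ at $x=\rho$. Then every $f:\V(G)\to\R$ satisfies $2f(u)f(v)\le\zeta_ef(u)^2+\zeta_{\bar e}f(v)^2$ for $e=(u,v)$. Summing over edges gives $\ip f{A_Gf}\le\rho\|f\|^2$, contrary to $\rho<\lambda_1(G)$. As $\gamma$ increases with $x$, it is positive on $[\rho,\infty)$.
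\end{proof}

For a star system we can now define
\[
L_x=\gamma+M^*(\zeta-J)M,\qquad\kappa_x=\beta J(1+\beta J)^{-1}=\frac{\beta J-\beta^2}{1-\beta^2},
\]
with $\zeta,\beta,\gamma$ evaluated at $x$. For $e=(u,v)$, Lemma~\ref{lem:green} gives $\zeta_e/\gamma_u=\beta_e^2/(1-\beta_e^2)$ and $(\gamma_u\gamma_v)^{-1/2}=\beta_e/(1-\beta_e^2)$. Therefore
\begin{equation}\label{eq:normal}
\gamma^{-1/2}L_x\gamma^{-1/2}=1-M^*\kappa_xM .
\end{equation}
For a single graph, identities of this kind underlie the weighted Ihara formula of \cite{Anantharaman}. Let $Q_\tau$ be the orthogonal projection of $\R^\Sigma$ onto the functions of weighted mean zero supported on the stars containing $\tau$. Expanding $\gamma$ gives
\begin{equation}\label{eq:mono}
L_x=x-M^*JM-\sum_\tau\zeta_\tau(x)Q_\tau,\qquad\text{so}\qquad L_{x'}\succeq L_x+(x'-x)\quad\text{for }x'\ge x .
\end{equation}

The link between $L_x$ and gluings is the matching polynomial $\mu(K)=\sum_k(-1)^km_k(K)x^{|\V(K)|-2k}$, where $m_k(K)$ counts the matchings of $K$ with $k$ edges. Put $\eta=1-\max_e\beta_e(\rho)^2>0$.

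\begin{lemma}\label{lem:matching}
Let $K$ be a finite graph with a locally injective morphism to $G$, and let $x\ge\rho$. Then $\mu(K)>0$, and the following hold.
\begin{enumerate}
\item If $y$ lies over the head of $e$ and no dart leaving $y$ lies over $\bar e$, then $\mu(K-y)/\mu(K)\le\zeta_e$. If $K$ also contains a copy of $T_e^n$ rooted at $y$, this ratio is at least $\zeta_e^{(n)}$.
\item If $K'$ is $K$ with one edge deleted, then $\eta\le\mu(K)/\mu(K')\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Godsil's theorem \cite{Godsil}, $\mu(K-y)=g_U\,\mu(K)$, where $U$ is the tree of self-avoiding paths of $K$ starting at $y$. These paths project injectively to non-backtracking walks of $G$, so $U$ embeds in $T$. Positivity follows by induction on the order of $K$. In item 1 we have $U\subseteq T_e$, and $T_e^n\subseteq U$ under the extra assumption. For item 2, let the deleted edge be $yy'$, over $e$. Then $\mu(K)=\mu(K')-\mu(K'-y-y')$, and two uses of item 1 bound the last term by $\zeta_e\zeta_{\bar e}\,\mu(K')$.
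\end{proof}

We identify $\R^\Sigma$ with the functions on a gluing that are constant on the copies of each star. This multiplies the inner product by $N$. An operator $Y$ on $\R^\Sigma$ is extended by zero on the orthogonal complement. The next lemma holds at the endpoint $x=\rho$ as well, which is what makes Theorem~\ref{thm:ram} exact.

\begin{lemma}\label{lem:limit}
Fix a star system with integer weights and a self-adjoint $Y$ on $\R^\Sigma$, and let $H$ be a random $N$-gluing. There are functions $c_N>0$ on $[\rho,\infty)$ such that
\[
c_N(x)^{-1}\,\E\det(x-A_H+Y)\longrightarrow\det(L_x+Y)\qquad(N\to\infty),
\]
uniformly on bounded subsets of $[\rho,\infty)$.
\end{lemma}

\begin{proof}
\emph{Step 1: an exact formula.} Let $\ell_\tau=Nw(\tau)-1$. Define a linear functional $\DD$ on polynomials in variables $(z_\tau)_{\tau\in\Theta}$ by
\[
\DD(z^\alpha)=\prod_{\{\tau,\bar\tau\}}(-1)^{\alpha_\tau}\binom{\ell_\tau}{\alpha_\tau}^{-1}
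\quad\text{if }\alpha_\tau=\alpha_{\bar\tau}\le\ell_\tau\text{ for all }\tau,
\]
and $\DD(z^\alpha)=0$ otherwise. Let $\widehat Q_\tau$ be the orthogonal projection onto the functions of sum zero supported on $V_\tau$. Applying Lemma~\ref{lem:det} of Appendix~\ref{app:det} to the matchings one after another gives
\[
\E\det(x-A_H+Y)=\DD\det\Big(x-\E A_H+Y+\sum_\tau z_\tau\widehat Q_\tau\Big).
\]
On $\R^\Sigma$ we have $\E A_H=M^*JM$ and $\widehat Q_\tau=Q_\tau$. On the orthogonal complement, $\E A_H=0$ and $\widehat Q_\tau$ is multiplication by the indicator of $V_\tau$. The last determinant is therefore $\Phi_Nh$, where
\[
\Phi_N=\prod_\sigma\Big(x+\sum_{\tau\in\sigma}z_\tau\Big)^{Nw(\sigma)-1},\qquad
h=\det\Big(x-M^*JM+Y+\sum_\tau z_\tau Q_\tau\Big).
\]
The polynomial $h$ does not depend on $N$. Its degree in $z_\tau$ is at most $s_\tau-1$, where $s_\tau$ is the number of stars containing $\tau$. By \eqref{eq:mono}, its value at $z=-\zeta$ is $\det(L_x+Y)$. Put $c_N=\DD(\Phi_N)$. It suffices to show that $c_N>0$ and that, whenever $\alpha_\tau\le s_\tau-1$ for all $\tau$,
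\begin{equation}\label{eq:moment}
\DD(\Phi_Nz^\alpha)/c_N\longrightarrow\prod_\tau(-\zeta_\tau)^{\alpha_\tau}\qquad\text{uniformly on }[\rho,\infty).
\end{equation}

\emph{Step 2: a random pairing.} Take $Nw(\sigma)-1$ copies of each star $\sigma$, each with one half-edge of every type $\tau\in\sigma$. Add $s_\tau-1$ \emph{spare} half-edges of each type $\tau$, attached to no node, and \emph{mark} $\alpha_\tau$ of them. There are now $\ell_\tau$ half-edges of type $\tau$. Pair them uniformly with those of type $\bar\tau$, independently for each $\{\tau,\bar\tau\}$. The pairs without a spare half-edge form a graph $K$ to which Lemma~\ref{lem:matching} applies.

For a set $W$ of half-edges, let $z^W$ be the monomial recording their types. Then $\DD(z^W)$ is the probability that $W$ is a union of pairs, multiplied by $(-1)^{|W|/2}$. The terms of $\Phi_Nz^\alpha$ correspond to the sets $W$ made of the marked half-edges and at most one half-edge at each node, with a factor $x$ for each untouched node. Taking $\alpha=0$ gives $c_N=\E\mu(K)>0$.

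For general $\alpha$ we get $\DD(\Phi_Nz^\alpha)=\E\,\xi$, where $\xi$ is the signed sum over those $W$ that are unions of pairs. Such a $W$ contains the partners of all marked half-edges. So $\xi$ is $0$ or $\pm\mu(K-O)$, where $O$ is the set of nodes carrying these partners. If the partners lie on $|\alpha|$ distinct nodes, then $\xi=(-1)^{|\alpha|}\mu(K-O)$.

Call the pairing \emph{$n$-good} if the partners lie on the roots of disjoint subtrees of $K$, a copy of $T^n_{\pi_1(\tau)}$ for each marked half-edge of type $\tau$. Delete the nodes of $O$ one at a time and apply item 1 of Lemma~\ref{lem:matching}. This gives $|\xi|/\mu(K)\le\max(1,\rho)^{|\alpha|}$ for every pairing, and for $n$-good pairings it gives
\begin{equation}\label{eq:sandwich}
\prod_\tau(\zeta_\tau^{(n)})^{\alpha_\tau}\le(-1)^{|\alpha|}\frac{\xi}{\mu(K)}\le\prod_\tau\zeta_\tau^{\alpha_\tau}.
\end{equation}

\emph{Step 3: most pairings are good.} The left side of \eqref{eq:moment} is the mean of $\xi/\mu(K)$ when pairings are drawn with probability proportional to $\mu(K)$. Under this law, reveal the partners of the marked half-edges and continue breadth first to depth $n$. The number of steps is bounded independently of $N$.

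Condition on the pairs revealed so far, and consider two available partners for the next half-edge. Exchanging them is a bijection between the two corresponding sets of pairings. Two graphs related by the exchange arise from a common graph by adding at most two edges each. By item 2 of Lemma~\ref{lem:matching}, the conditional probabilities of the two partners are within a factor $\eta^{-2}$ of each other.

At least $N-O(1)$ partners are available, and only $O(1)$ of them are spare or lie on a node already reached. If no such partner is ever chosen, the pairing is $n$-good. This has probability $1-O(1/N)$, with a constant that depends on $n$ but not on $x$. Letting $N\to\infty$ and then $n\to\infty$, we obtain \eqref{eq:moment} from \eqref{eq:sandwich} and Lemma~\ref{lem:green}.
\end{proof}

To pass from the average to one gluing we use \cite[Theorems 3.3, 3.4 and Lemma 3.5]{MSS4}, in the following form. Let $A_i$ be symmetric matrices and $\Pi_i$ independent random permutation matrices, each uniform on the permutations of some set of coordinates and fixing the others. Then $\E\det(x-\sum_i\Pi_iA_i\Pi_i^{\top})$ has only real roots, and with positive probability $\lambda_1(\sum_i\Pi_iA_i\Pi_i^{\top})$ is at most its largest root.

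\begin{lemma}\label{lem:glue}
Fix a star system, $x\ge\rho$, and $Y\succeq0$ on $\R^\Sigma$.
\begin{enumerate}
\item If the weights are integers and $L_x+Y\succ0$, then for every large $N$ some $N$-gluing $H$ has $\lambda_k(H)<x+\lambda_k(Y)$ for all $k$.
\item If the weights are real and $L_x+Y\succeq0$, then for every $\varepsilon>0$ some finite common cover $H$ has $\lambda_k(H)\le x+\lambda_k(Y)+\varepsilon$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case 1, \eqref{eq:mono} gives $\det(L_{x'}+Y)>0$ for all $x'\ge x$. By Lemma~\ref{lem:limit}, for large $N$ the polynomial $\E\det(x'-A_H+Y)$ is positive for $x'\in[x,x+\Delta]$. It is positive for $x'>\Delta$ too, since then $x'-A_H+Y\succ0$ for every $H$. The matrix $A_H-Y$ has the form required above: each matching is a fixed one conjugated by a uniform permutation of $V_\tau$, and $-Y$ is conjugated by the identity. So some gluing has $A_H\prec x+Y$, which gives the claim.

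In case 2, the equations $w(\tau)=w(\bar\tau)$ are linear with integer coefficients, so they have positive rational solutions $w'$ arbitrarily close to $w$. Transport $Y$ to an operator $Y'$ by the isometry $f\mapsto\sqrt{w/w'}\,f$. If $w'$ is close enough to $w$, the new system satisfies $L_x+Y'+\varepsilon\succ0$. Clear denominators, which does not change $L_x$, and apply case 1 to $Y'+\varepsilon$.
\end{proof}

We now build a star system from a measured cover by running color refinement on it. Stopping after a fixed number of rounds would introduce an error that need not be small in operator norm. We therefore let each edge choose its own number of rounds at random.

\begin{lemma}\label{lem:discretize}
Let $\HH$ be a common measured cover, $\PP_0$ a finite Borel partition of $\Omega$ refining the fibers of all $\pi_a$, and $E_0$ the conditional expectation onto $\PP_0$. Suppose that $x\ge\rho$, $0<\varepsilon\le x$, $Y=E_0YE_0\succeq0$, and
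\[
x-A+Y\succeq\varepsilon .
\]
Then there are a star system and an operator $Y'\succeq0$ on $\R^\Sigma$, with the same nonzero eigenvalues as $Y$, such that $L_x+Y'\succeq0$.
\end{lemma}

\begin{proof}
\emph{Step 1: refinement.} Define $S:L^2(\nu)\to L^2(\vec\nu)$ by $Sf(\omega,\omega')=f(\omega)$, so that $\|S\|^2\le\Delta$. We also write $J$ for the reversal on $L^2(\vec\nu)$, and define $\kappa$ there by the same formula. Since $A=S^*JS$, the computation of \eqref{eq:normal} gives
\begin{equation}\label{eq:normalA}
1-S^*\kappa_{x'}S=\gamma(x')^{-1/2}(x'-A)\gamma(x')^{-1/2}\qquad(x'\ge\rho).
\end{equation}

Let $\PP_{r+1}$ be the partition recording the $\PP_r$-class of a node and those of its neighbors. Let $\QQ_r$ be the partition of darts recording the $\PP_r$-classes of both ends. The neighbors of a node lie over distinct nodes of $G$. So the $\QQ_r$-class of a dart is determined by its image in $G$ and the $\PP_{r+1}$-class of its origin.

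We choose the parameters as follows. Put $\widetilde Y=\gamma(x)^{-1/2}Y\gamma(x)^{-1/2}$ and $c=1+\Delta\sup_{x'\ge x}\|\kappa_{x'}\|+\|\widetilde Y\|$. Take an integer $m\ge4cx/\varepsilon$. The operator $\kappa_{x'}$ is norm continuous on $[x,\infty]$, with $\beta=\kappa=0$ at infinity. So there are $x=x_0<x_1<\dots<x_R=\infty$ such that, writing $\kappa_r=\kappa_{x_r}$ and $\beta_r=\beta(x_r)$,
\begin{equation}\label{eq:mesh}
\Delta m\,\|\kappa_r-\kappa_{r+1}\|\le\varepsilon/(2x)\qquad(0\le r<R).
\end{equation}
On each edge of $G$, the numbers $p_r=(\beta_r-\beta_{r+1})/\beta_0$, for $0\le r<R$, are positive and sum to $1$.

Let $E_r$ ($r\le R$) and $F_r$ ($r<R$) be the conditional expectations onto $\PP_r$ and $\QQ_r$. Put $E_{-1}=0$, $F_{-1}=0$, $F_R=1$ and $D_r=F_r-F_{r-1}$. The $D_r$, for $0\le r\le R$, are orthogonal projections with sum $1$. The operators $J,\beta_r,p_r,F_r$ all commute.

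\emph{Step 2: the star system.} A type is a pair $(r,Z)$ with $0\le r<R$ and $Z\in\QQ_r$ of positive measure; its reverse is $(r,\bar Z)$. A star is a pair $(C,\mathbf r)$, where $C\in\PP_R$ has positive measure and $\mathbf r$ assigns a radius $r_e\in\{0,\dots,R-1\}$ to each dart $e$ leaving $\pi_1(C)$. For each such $e$, the star contains the type $(r_e,Z)$, where $Z$ is the $\QQ_{r_e}$-class of the darts over $e$ with origin in $C$. Its weight is $\nu(C)\prod_ep_{r_e}(e)$. A type $(r,Z)$ over $e$ then has weight $p_r(e)\vec\nu(Z)$, which is invariant under reversal. So this is a star system.

View $f\in\R^\Sigma$ as a function of $\omega$ and of independent random radii, and let $f_0(\omega)$ be its mean over the radii. Put $Y'f=Yf_0$. This operator has the same nonzero eigenvalues as $Y$. By \eqref{eq:normal}, we must show that
\begin{equation}\label{eq:goal}
\|f\|^2-\ip{Mf}{\kappa_0Mf}+\ip{f_0}{\widetilde Yf_0}\ge0 .
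\end{equation}

\emph{Step 3: averaging out the radii.} For $r<R$, define $h_r\in L^2(\vec\nu)$ as follows: on the dart over $e$ leaving $\omega$, it is the mean of $f$ given $\omega$ and $r_e=r$. Then $\sum_rp_rh_r=Sf_0$. For fixed $\omega$, the centered functions of different radii are orthogonal. Bessel's inequality therefore gives
\[
\|f\|^2\ge\|f_0\|^2+\sum_r\ip{h_r}{p_rh_r}-\|Sf_0\|^2 .
\]
Next, $Mf(r,Z)$ is the value of $F_rh_r$ on $Z$, so $\ip{Mf}{\kappa_0Mf}=\sum_r\ip{h_r}{p_r\kappa_0F_rh_r}$. Put $X_r=1+\beta_0JF_r\succ0$, so that $X_r^{-1}=1-\kappa_0F_r$. Summation by parts gives
\[
X:=\sum_{r<R}p_rX_r=\sum_{r\le R}(1+\beta_rJ)D_r,\qquad X^{-1}=1-\sum_{r\le R}\kappa_rD_r .
\]
Completing the square with $v=X^{-1}Sf_0$, we find
\[
\sum_r\ip{h_r}{p_rX_r^{-1}h_r}\ge\sum_r\big(2\ip{h_r}{p_rv}-\ip v{p_rX_rv}\big)=\ip{Sf_0}{X^{-1}Sf_0}.
\]
Hence the left side of \eqref{eq:goal} is at least $\ip{f_0}{\CC f_0}$, where
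\[
\CC=1-\sum_rS^*\kappa_rD_rS+\widetilde Y,\qquad\|\CC\|\le c .
\]

\emph{Step 4: localization.} Write $f_0=\sum_{r=0}^Rg_r$ with $g_r=(E_r-E_{r-1})f_0$. The function $Sg_r$ is $\QQ_r$-measurable. Also $S^*$ maps $\QQ_s$-measurable functions to $\PP_{s+1}$-measurable ones, so $F_sSg_r=0$ for $s\le r-2$. Thus $D_sSg_r=0$ unless $s\in\{r-1,r\}$. Since $\widetilde Yg_r=0$ for $r>0$, it follows that $\ip{g_r}{\CC g_{r'}}=0$ whenever $|r-r'|\ge2$.

Let $W$ be a set of $m$ consecutive integers meeting $[0,R]$. Let $s$ be the least element of $W\cap[0,R]$, and $g_W=\sum_{r\in W\cap[0,R]}g_r$. We claim that
\begin{equation}\label{eq:window}
\ip{g_W}{(1-S^*\kappa_sS+\widetilde Y)g_W}\ge(\varepsilon/x)\|g_W\|^2 .
\end{equation}
This is clear if $s=R$, as $\kappa_R=0$. Otherwise put $g'=\gamma(x_s)^{-1/2}g_W$. Then $\ip{g_W}{\widetilde Yg_W}=\ip{g'}{Yg'}$: for $s=0$ this is the definition, and for $s>0$ both sides vanish because $\gamma$ commutes with $E_0$. By \eqref{eq:normalA} and $\gamma(x_s)\le x_s$, the left side of \eqref{eq:window} equals
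\[
\ip{g'}{(x_s-A+Y)g'}\ge\frac{x_s-x+\varepsilon}{x_s}\|g_W\|^2\ge\frac\varepsilon x\|g_W\|^2 .
\]

Only indices with $|r-s|\le m$ have $D_rSg_W\ne0$. So \eqref{eq:mesh} and \eqref{eq:window} give $\ip{g_W}{\CC g_W}\ge\frac{\varepsilon}{2x}\|g_W\|^2$. Each $r$ lies in $m$ of the sets $W$, and each pair $\{r,r+1\}$ in $m-1$ of them. Therefore
\[
\ip{f_0}{\CC f_0}=\frac1m\sum_W\ip{g_W}{\CC g_W}+\frac2m\sum_{r<R}\ip{g_r}{\CC g_{r+1}}
\ge\Big(\frac\varepsilon{2x}-\frac{2c}m\Big)\|f_0\|^2\ge0 .\qedhere
\]
\end{proof}

The last ingredient is a measured Alon-Boppana bound, for which we no longer assume $\rho<\lambda_1(G)$. When $L^2(\nu)$ has infinite dimension, put $\lambda_\infty=\lim_k\lambda_k(\HH)$. By the spectral theorem, the positive part $(A-y)_+$ has finite rank for every $y>\lambda_\infty$.

\begin{lemma}\label{lem:AB}
If $L^2(\nu)$ has infinite dimension, then $\lambda_\infty\ge\rho$.
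\end{lemma}

\begin{proof}
Some fiber $\pi_1^{-1}(v)$ contains sets $Z$ of arbitrarily small positive measure. Let $U$ be a ball of $T$ centered over $v$, with positive unit Perron vector $\psi$. For a node $u$ of $U$, transport $Z$ along the image in $G$ of the path from the center to $u$. This gives a set $Z_u$ of the same measure. Put $g=(\sum_u\psi(u)^2\mathbf 1_{Z_u})^{1/2}$, so that $\|g\|^2=\nu(Z)$.

For a dart $(\omega,\omega')$ over $e$, Cauchy-Schwarz gives $g(\omega)g(\omega')\ge\sum\psi(u)\psi(u')$, summed over the darts $(u,u')$ of $U$ over $e$ with $\omega\in Z_u$. Integrating, $\ip g{Ag}\ge\lambda_1(U)\|g\|^2$. Now let $y>\lambda_\infty$ and $\nu(Z)\to0$. The measure of the support of $g$ tends to $0$ and $(A-y)_+$ has finite rank, so $\ip g{Ag}\le(y+o(1))\|g\|^2$. Hence $\lambda_1(U)\le\lambda_\infty$, and the supremum of $\lambda_1(U)$ is $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
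A component of a common measured cover is a common cover. So its existence forces the universal covers to be isomorphic, and repeated use of \cite{Leighton} gives a finite common cover. Conversely, a finite common cover with the uniform measure is a measured one. The first assertion thus follows from \cite[Theorem 1.1]{Bamberger}.

For the second, passing to a component does not increase any $\lambda_k$, so we need not ensure that $H$ is connected. If $L^2(\nu)$ has finite dimension, the atoms of $\nu$ form a finite common cover with the spectrum of $\HH$. Otherwise $\lambda_\infty\ge\rho$ by Lemma~\ref{lem:AB}. If $\rho\ge\lambda_1(G)$, every finite common cover then works.

So let $\rho<\lambda_1(G)$. Put $y=\lambda_\infty+\varepsilon$, $Y_1=(A-y)_+$ and $x=y+2\varepsilon$. As $Y_1$ has finite rank, there is a finite partition $\PP_0$ refining all fibers such that $Y=E_0Y_1E_0$ satisfies $\|Y-Y_1\|\le\varepsilon$. Then $x-A+Y\succeq\varepsilon$ and $\lambda_k(Y)\le\lambda_k(Y_1)=(\lambda_k(\HH)-y)_+$. Lemmas~\ref{lem:discretize} and~\ref{lem:glue} give a finite common cover with
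\[
\lambda_k(H)\le x+\lambda_k(Y)+\varepsilon\le\max\{y,\lambda_k(\HH)\}+3\varepsilon\le\lambda_k(\HH)+4\varepsilon
\]
for all $k$. Since $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Ramanujan common covers}

For regular graphs we take the star system in which the darts at any two nodes are identified in all possible ways. Its matrix $L_x$ can be analysed exactly, so the first case of Lemma~\ref{lem:glue} applies with no loss.

\begin{proof}[Proof of Theorem~\ref{thm:ram}]
Put $q=d-1$, so that $\rho=2\sqrt q<d$, and let $\Lambda<d$ be the maximum in the statement. Replace each non-bipartite $G_a$ by its bipartite double cover, which is connected and has the same value of $\lambda$. Label the two sides of each $G_a$ by $0$ and $1$. On the regular tree $\zeta=\beta=1/u(x)$, where $u(x)\ge\sqrt q$ solves $u+q/u=x$. The function $u$ is increasing and $u(d)=q$. Put $u_*=u(\Lambda)<q$.

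\emph{The star system.} Types are the tuples $(e_1,\dots,e_t)$ of darts of $G_1,\dots,G_t$ that all leave the same side. Stars are the sets of $d$ types that project bijectively onto the darts leaving a node in each $G_a$. Every star has weight $1$. A type lies in $(q!)^{t-1}$ stars. Two distinct types lie in $((q-1)!)^{t-1}$ common stars if they have the same origins and differ in every coordinate, and in none otherwise. Hence $B:=J(MM^*-1)$ has entries
\[
B(\tau,\tau')=q^{1-t}\prod_aB_a(e_a,e_a'),
\]
where $B_a$ is the non-backtracking matrix of $G_a$.

\emph{The kernel of $L_x$.} The kernels of $1-M^*\kappa_xM$ and $1-\kappa_xMM^*$ have the same dimension, and $(1+\beta J)(1-\kappa_xMM^*)=1-\beta B$. So $\dim\ker L_x=\dim\ker(u(x)-B)$ by \eqref{eq:normal}. Let $P_a$ be the doubly stochastic matrix $q^{-2}B_a^2$ on the darts leaving side $0$. Since $B$ exchanges the two sides,
\begin{equation}\label{eq:kernel}
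\dim\ker L_x=\dim\ker\big((u(x)/q)^2-P_1\otimes\dots\otimes P_t\big).
\end{equation}

For the single graph $G_a$, the same construction has $L_x=x-A_{G_a}$. So $\dim\ker((u(x)/q)^2-P_a)$ is the multiplicity $m_a(x)$ of the eigenvalue $x$ in $G_a$. Split $P_a=1\oplus P_a'$ along the constants and the functions of sum zero. As $m_a(d)=1$, the number $1$ is not an eigenvalue of $P_a'$.

By the Ihara-Bass formula \cite{Bass}, every eigenvalue of $B_a$ is $\pm1$ or a root of $u^2-\lambda u+q$ for an eigenvalue $\lambda$ of $G_a$. For $\lambda=\pm d$ the roots are among $\pm1,\pm q$. For the other $\lambda$ they have modulus at most $u_*$. So $P_a'$ has spectral radius at most $(u_*/q)^2<1$.

Expand the tensor product in \eqref{eq:kernel} as a direct sum. A summand with two or more factors $P_a'$ has spectral radius at most $(u_*/q)^4$, so it does not contribute when $x\ge\Lambda$. For such $x$ we conclude that $\dim\ker L_x$ is $1$ if $x=d$, and $\sum_am_a(x)$ otherwise.

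\emph{Counting eigenvalues.} By \eqref{eq:mono}, the ordered eigenvalues of $L_x$ increase strictly and continuously to infinity. So the number of nonpositive eigenvalues of $L_\Lambda$ is
\[
n=\sum_{x\ge\Lambda}\dim\ker L_x=1+\sum_a\ \sum_{\Lambda\le x<d}m_a(x).
\]
Choose $Y\succeq0$ of rank $n$ with $L_\Lambda+Y\succ0$. For every large $N$, Lemma~\ref{lem:glue} gives an $N$-gluing $H$ with $\lambda_{n+1}(H)<\Lambda$.

It remains to identify the $n$ largest eigenvalues. An eigenfunction of $G_a$ with eigenvalue in $[\Lambda,d)$ has sum zero on each side. The images in $G_1,\dots,G_t$ of a uniform node of one side of $H$ are independent and uniform on that side. So the pullbacks of these eigenfunctions from different $G_a$ are orthogonal. With the constants, they account for $n$ eigenvalues of $H$ that are at least $\Lambda$, hence for all of them. Thus $d$ is simple, $H$ is connected, and $\lambda_2(H)\le\Lambda$. Since $H$ is bipartite, $\lambda(H)\le\Lambda$.
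\end{proof}

\begin{remark}
The count is valid with $\Lambda$ replaced by any $x_0\in[\rho,\Lambda]$ such that $u(x_0)>u_*^2/q$. If $\Lambda<q^{3/4}+q^{1/4}$, we may take $x_0=\rho$. For bipartite $G_a$, every eigenvalue of $H$ of modulus at least $2\sqrt{d-1}$ is then inherited from one of them.
\end{remark}

\section{Unavoidable bottlenecks in GraphCovers}\label{sec:bottleneck}

Theorem~\ref{thm:ram} might suggest that WL equivalent expanders always have an expanding common cover. This fails already in the GraphCovers dataset of \cite{Bamberger}, which consists of covers of a base graph with injective stable coloring. The example is in the spirit of \cite{AE}.

\begin{proposition}
Let $G_0$ be a finite connected graph with injective stable coloring and at least three independent cycles. There are $c,C>0$ such that, for every odd prime $p$, two connected degree $p+1$ covers of $G_0$ have $\lambda_1-\lambda_2\ge c$, while all their finite common covers have $\lambda_1-\lambda_2\le C/p$.
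\end{proposition}

\begin{proof}
Let $\psi$ be the Perron vector of $G_0$. On any finite cover,
\[
\ip{\psi f}{(\lambda_1-A)\psi f}=\sum_{\text{edges }uv}\psi(u)\psi(v)\big(f(u)-f(v)\big)^2 .
\]
So $\lambda_1-\lambda_2$ agrees with the Laplacian gap up to factors depending only on $G_0$.

Fix a spanning tree of $G_0$ and three oriented edges outside it. We define two covers by labelling edges with permutations of the projective line $\mathbb P^1(\mathbb F_p)$. In both, the first two edges get $z\mapsto z+1$ and $z\mapsto-1/z$. The third gets the identity in one cover and a transposition in the other. All remaining edges get the identity. The Schreier graphs of the first two permutations are expanders \cite[\S4.4]{Lubotzky}. Both covers contain, as a spanning subgraph, this Schreier graph with each point replaced by a copy of the spanning tree. This gives the lower bound.

Coverings preserve stable colors, so the two maps from a common cover $H$ to $G_0$ coincide. Thus $H$ maps locally bijectively to the fiber product, which is the cover of $G_0$ with fiber $\mathbb P^1\times\mathbb P^1$. The first two permutations generate $\mathrm{PSL}_2(\mathbb F_p)$, whose orbits on this fiber are the diagonal and its complement. The third moves exactly two points off the diagonal. So the fiber product is connected, and its $(p+1)|\V(G_0)|$ diagonal nodes are joined to the others by four edges. Its gap is therefore $O(1/p)$. Since $H$ covers it, $H$ inherits its eigenvalues.
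\end{proof}

\section{Conclusion}

WL equivalent connected graphs have finite common covers that expand as well as any measured common cover, up to an arbitrarily small error. For regular graphs there is no error, and the only obstructions are the eigenvalues of the graphs themselves and the Alon-Boppana bound.

Our method controls the upper end of the spectrum, and reaches the lower end only through bipartiteness. It gives no useful bound on the order of the cover. We leave open whether non-bipartite Ramanujan graphs of the same degree have a common non-bipartite Ramanujan cover, and how small an optimally expanding common cover can be.

\appendix

\section{Averaging a determinant over a random matching}\label{app:det}

The following identity is a variant of the quadrature formula of \cite{MSS4}. We prove it by the method of \cite{HPS}.

\begin{lemma}\label{lem:det}
Let $C$ be a square matrix, and let $V,V'$ be disjoint sets of $\ell+1$ coordinates. Let $P$ be the adjacency matrix of a uniform perfect matching between them. Let $Q,Q'$ be the orthogonal projections onto the vectors of sum zero supported on $V$ and on $V'$. Then
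\[
\E\det(C-P)=\sum_{k=0}^{\ell}(-1)^k\binom\ell k^{-1}\,[z^kz'^k]\det(C-\E P+zQ+z'Q'),
\]
where $[z^kz'^k]$ extracts a coefficient.
\end{lemma}

\begin{proof}
Both sides are polynomials in $C$, so we may assume that $C_0=C-\E P$ is invertible. Enumerate $V$ and $V'$, and fix an orthonormal basis of the vectors of sum zero in $\R^{\ell+1}$. Let $U$ be the matrix whose $2\ell$ columns are the copies of this basis on $V$ and on $V'$. Then
\[
\E P-P=U\begin{pmatrix}0&-O\\-O^{\top}&0\end{pmatrix}U^{\top},\qquad
zQ+z'Q'=U\begin{pmatrix}z&0\\0&z'\end{pmatrix}U^{\top},
\]
where $O$ is the orthogonal matrix of a uniform permutation in the standard representation of $S_{\ell+1}$. Put $\Gamma=U^{\top}C_0^{-1}U$. For any $2\ell\times2\ell$ matrix $X$, the Cauchy-Binet formula gives
\begin{equation}\label{eq:CB}
\det(C_0+UXU^{\top})=\det C_0\sum_{|I|=|I'|}\det X_{I,I'}\det\Gamma_{I',I}.
\end{equation}
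Split $I=I_1\sqcup I_2$ and $I'=I_1'\sqcup I_2'$ along the two blocks.

For the first block matrix above, $\det X_{I,I'}$ vanishes unless $|I_1|=|I_2'|$ and $|I_2|=|I_1'|$. In that case it equals $\pm\det O_{I_1,I_2'}\det O_{I_1',I_2}$. These minors are matrix coefficients of exterior powers of the standard representation, which are irreducible and pairwise non-isomorphic (see \cite{HPS}). By Schur orthogonality, the mean is zero unless $I=I'$ and $|I_1|=|I_2|=k$ for some $k$. The minor is then $(-1)^k(\det O_{I_1,I_2})^2$, with mean $(-1)^k\binom\ell k^{-1}$.

For the second block matrix, $\det X_{I,I'}$ is $z^{|I_1|}z'^{|I_2|}$ if $I=I'$, and zero otherwise. Comparing the two instances of \eqref{eq:CB} proves the identity.
\end{proof}

\section{Computing the optimal gap}\label{app:compute}

\begin{proof}[Proof of Corollary~\ref{cor:compute}]
For a node $v$ of $G$, let $T_v$ be the rooted tree of non-backtracking walks from $v$. An \emph{$r$-pattern} consists of a node $v$ and morphisms $\phi_a$ from the ball of radius $r$ in $T_v$ to the $G_a$. We require that $\phi_1$ is the endpoint map, and that every $\phi_a$ is locally bijective at the nodes of depth less than $r$. The $r$-patterns form a finite set $\Omega_r$. Join two points of the inverse limit $\Omega_\infty$ when one is obtained from the other by moving the root to a neighbor. Evaluating the $\phi_a$ at the root makes this Borel graph a common cover.

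For a probability vector $m$ on $\Omega_{r+1}$, define two matrices indexed by $\Omega_r$. The first, $D_m$, is the diagonal matrix of the marginal of $m$. The second has entry $A_m(\xi,\xi')$ equal to the probability that the root has $r$-pattern $\xi$ and some neighbor has $r$-pattern $\xi'$; there is at most one such neighbor. Call $(m,y)$ \emph{feasible at level $r$} if $y\ge-\Delta$, the matrix $A_m$ is symmetric, and $yD_m-A_m$ has at most one negative eigenvalue. This condition is closed and semialgebraic. It is preserved by increasing $y$ and by taking marginals.

Any common measured cover $\HH$ induces a vector $m$. The form $yD_m-A_m$ is then the restriction of $y-A$ to functions of the $r$-pattern, so $(m,\lambda_2(\HH))$ is feasible. By compactness there is a least feasible value $y_r$ at each level. The $y_r$ increase to a limit $y_\infty$, and $y_\infty\le\lambda_2(\HH)$ for every $\HH$.

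A diagonal argument applied to minimizers gives a probability measure on $\Omega_\infty$ all of whose marginals are feasible with $y=y_\infty$. The symmetry of the matrices $A_m$ says that its dart measure is invariant under reversal, so it defines a common measured cover. Functions of finite patterns are dense in $L^2$, so this cover has $\lambda_2\le y_\infty$. The minimum in the statement thus exists and equals $y_\infty$. By Theorem~\ref{thm:main} it equals the infimum over finite common covers.

Finally, each $y_r$ is computable by Tarski's decision procedure for the real field, and these lower bounds converge to $y_\infty$. Enumerating the finite common covers gives upper bounds that converge to the same number. We run both procedures until the bounds are as close as required.
\end{proof}

\end{document}
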